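# Pricing Public Datasets for Private Machine Learning via the Limit of Gradient Subspace Distance

Claude

*Autonomous unpublished manuscript*

## Abstract

Private training can use a public dataset by projecting noisy gradients onto the top-$k$ subspace of the public gradients. Gu, Kamath and Wu proposed choosing this dataset by Gradient Subspace Distance (GSD). They observed that the resulting ranking hardly depends on the architecture, and left the explanation open. We compute the exact limits of GSD and of the private learning curve, for infinitely wide ReLU networks and data on a manifold. Normalized squared GSD converges to a total variation distance between the input distributions, each raised to a fixed power. For projected private gradient descent run to convergence, a mismatched public dataset multiplies the required number of private examples by $e^{\Delta}$, where $\Delta$ is an explicit sum of two Rényi divergences. Both limits are identical for all fully connected and residual architectures, and we characterize when rankings transfer to convolutional ones. A large GSD certifies that a dataset is expensive, but a small GSD does not certify that it is cheap. We give a differentially private score, computed on a probe network, that selects the dataset with the smallest $\Delta$.

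## 1 Introduction

Differentially private gradient descent adds noise in every direction of parameter space, including those that carry almost no signal. One remedy is to estimate the important directions from public data and discard the others [ZWB21, YZCL21, KRRT21]. The public data rarely follow the private distribution, so one has to choose among imperfect candidates.

Gu, Kamath and Wu [GKW23] rank the candidates by GSD, the distance between the top-$k$ subspaces of public and private gradients at initialization. In their experiments GSD predicts accuracy, a small probe network gives nearly the same ranking as a large model, and a poor public dataset is worse than none. Their theory bounds the risk only from above, so it cannot show that one dataset beats another. They leave two problems open: to justify transfer across architectures, and to make the selection private. Their guarantee for a private version of GSD covers $k=1$ and needs more examples than parameters.

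These problems lead to one question: *what exactly does it cost to train with public distribution $Q$ when the private distribution is $P$, and does the cost depend on the network?*

We answer it for wide ReLU networks as $k$ grows. Let the inputs have densities $p$ and $q$ on a $D$-dimensional manifold. For fully connected and residual networks, let $\tilde P$ and $\tilde Q$ have densities proportional to $p^{D/(D+1)}$ and $q^{D/(D+1)}$. Writing $R_\alpha$ for Rényi divergence, define the *price*

$$
\Delta(P,Q)=\frac{2D+1}{2D}\,R_{1+1/D}(\tilde P\,\|\,\tilde Q)+\frac{D+1}{2D}\,R_{2+1/D}(\tilde Q\,\|\,\tilde P).\tag{1}
$$

**Table 1.** Limits shared by all fully connected and residual ReLU architectures. Sample sizes are relative to converged projected training with in-distribution public data.

| Quantity | Limit |
|---|---|
| $\mathrm{GSD}^2/k$ | $\mathrm{TV}(\tilde P,\tilde Q)$ |
| Private examples needed with public data from $Q$ | $e^{\Delta(P,Q)}$ |
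| Private examples needed with early stopping and no projection | $e^{\Delta_0}=\Theta(\sqrt D)$ |

Our contributions are as follows.

1. **We identify what GSD measures.** It converges to a total variation distance whenever the batch is much larger than $k$ (Theorem 4.5).
2. **We find the exact learning curve of projected private training** (Theorem 5.2). It yields the price (1) and the point at which a public dataset becomes worse than none. It also shows when GSD ranks datasets wrongly.
3. **We answer the transferability question in this limit.** An architecture enters only through one measure on the data manifold. Two architectures always agree on the ranking if and only if their measures are proportional (Theorem 6.1). At fixed $k$, transfer can fail completely.
4. **We make the selection private.** One $\varepsilon$-differentially private computation on a probe finds the cheapest dataset for all fully connected and residual architectures at once (Theorem 7.1).

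The main technical step is to prove that the gradient second moments of two different distributions asymptotically commute.

## 2 Related Work

**Public Gradients.** The analyses in [ZWB21, YZCL21, KRRT21] are upper bounds. Under distribution shift, [TSWS24] study shared linear representations, and [STU25] prove lower bounds for Gaussian mean estimation and linear regression. These works do not compare architectures.

**Choosing Datasets.** Chen et al. [CATP26] privately learn mixtures of public datasets, and note that GSD with random labels sees only the inputs. Kovačević et al. [KCSM26] derive exact risk asymptotics for choosing privatized auxiliary datasets in linear ridge regression. Their formulas take the feature covariances as given. We determine how those covariances arise from the data and the network.

**Tangent Kernels.** On the sphere, fully connected ReLU tangent kernels of different depths define the same function space [CX21, BB21]. Equivalent norms do not determine principal subspaces, as Proposition 6.2 illustrates. The closest work is by Velikanov and Yarotsky [VY21]. They apply the eigenvalue asymptotics of Birman and Solomyak [BS70] to ReLU kernels, and derive exact loss curves for non-private gradient descent on one distribution. The power $p^{D/(D+1)}$ appears there. We study the relative position of the eigenspaces of two distributions.

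**Spectral Theory.** Asymptotic orthogonality of operators with disjoint supports goes back to Birman and Solomyak; see [PY16]. Theorem 4.3 is a limit theorem of Szegő type, in the spirit of [Gui79]. We derive it from eigenvalue counts alone. Computing modulo operators of small norm and small rank is standard for Toeplitz matrices [GS17]. The first term of (1) has an analogue in mismatched quantization [Buc84].

## 3 Preliminaries

**Notation.** Inputs lie on a compact smooth submanifold $M$ of the unit sphere of $\mathbb R^d$, without boundary and of dimension $D\ge1$. The distributions $P,Q$ have continuous positive densities $p,q$ with respect to volume. Put

$$\gamma=\frac{D}{D+1},\qquad \nu(ds)=\gamma s^{-\gamma-1}ds\quad\text{on }(0,\infty).$$

Constants may depend on $M,p,q$, the architecture and fixed hyperparameters. We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$ for the operator, Frobenius and trace norms, $s_j$ for singular values, and $\Pi^\perp=I-\Pi$. Rényi divergence is $R_\alpha(P\|Q)=\frac1{\alpha-1}\ln\mathbb E_Q(dP/dQ)^\alpha$.

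**Definition 1 (Privacy).** An algorithm is $\varepsilon$-DP if replacing one private example changes the probability of every event by a factor of at most $e^\varepsilon$. It is $\mu$-GDP if the two output distributions are at least as hard to distinguish as $\mathcal N(0,1)$ and $\mathcal N(\mu,1)$ [DRS22].

**Definition 2 (Architecture).** Following [DFS16], an architecture is a finite directed acyclic graph with edge weights $\alpha_{uv}>0$. Its sources are a bias node, with kernel $C_u=1$, and input nodes holding blocks $x_u$ of coordinates, with $C_u(x,y)=\langle x_u,y_u\rangle$. It has one linear output node and at least one hidden ReLU node. Every hidden node is reachable from the bias and from an input, and has a path to the output. At each non-source node put

$$
\Lambda_v=\sum_{u\to v}\alpha_{uv}C_u,\qquad N_v(x)=\sqrt{\Lambda_v(x,x)},\qquad \cos\angle_v=\frac{\Lambda_v(x,y)}{N_v(x)N_v(y)},
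$$

$$
C_v=N_v(x)N_v(y)\frac{\sin\angle_v+(\pi-\angle_v)\cos\angle_v}{\pi},\qquad
\Theta_v=\Lambda_v+\sum_{\text{hidden }u\to v}\alpha_{uv}\Big(1-\frac{\angle_u}{\pi}\Big)\Theta_u .
$$

The kernel $K=\Theta_{\rm out}$ is the infinite-width limit of inner products of gradients at Gaussian initialization [JGH18, ADH+19]. We write $K(x,y)=\langle g(x),g(y)\rangle$, where the gradients $g(x)$ span a Hilbert space $\mathcal H$.

An architecture is *dense* if a single input node holds all of $x$. This includes fully connected networks of any depth, with or without residual connections. General graphs also include convolutional networks without pooling.

We assume that restricting $x$ to the receptive field of any hidden node is an embedding of $M$. This is automatic for dense architectures. By Whitney's theorem it holds for generic $M$ when each receptive field has more than $2D$ coordinates.

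**Definition 3 (GSD [GKW23]).** For $f\ge0$ let $\Sigma_f=\int_M f(x)\,g(x)\otimes g(x)\,dx$. Let $\hat\Sigma_p$ and $\hat\Sigma_q$ be the averages of $g\otimes g$ over independent samples from $P$ and $Q$. If $\Pi_P,\Pi_Q$ project onto their top-$k$ eigenspaces, with ties broken arbitrarily, then

$$\mathrm{GSD}^2=k-\operatorname{tr}(\Pi_P\Pi_Q).$$

This is the sum of squared sines of the principal angles. It agrees with the definition through loss gradients when the output is centered at initialization and labels are $\pm1$. The logistic or squared loss then has gradient $\pm g(x)$, up to a constant.

**Projected DP-GD.** We study the full-batch form of the algorithm of [ZWB21], on the linearized network $x\mapsto\langle w,g(x)\rangle$ with squared loss.

> **Algorithm 1 (Projected DP-GD).** Let $\Pi$ be the top-$k$ projector of $m$ public examples. Given $n$ private examples and clip norm $c$, set $\sigma=2c/(n\mu)$ and $w_0=0$. For $t<T$, draw $z_t\sim\mathcal N(0,T\sigma^2I)$ and set
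> $$w_{t+1}=w_t-\eta\,\Pi\Big(\frac1n\sum_{i}\operatorname{clip}_c\big[(\langle w_t,g(x_i)\rangle-y_i)g(x_i)\big]+z_t\Big).$$
> Output $\bar w=\frac1T\sum_{t<T}w_t$.

Each step has sensitivity $2c/n$, so the algorithm is $\mu$-GDP by composition [DRS22]. Taking $\Pi=I$ gives DP-GD without public data. Gaussian vectors with bounded covariance are understood through their inner products with elements of $\mathcal H$.

## 4 The Limit of Gradient Subspace Distance

### 4.1 An Architecture Defines a Measure

**Lemma 4.1 (Weyl Law).** Each architecture has a measure $\omega$ on $M$, with continuous positive density, such that for every bounded, almost everywhere continuous $f\ge0$,

$$
\lim_{\lambda\to0}\lambda^\gamma\,\#\{\text{eigenvalues of }\Sigma_f\text{ above }\lambda\}=Z_f:=\int f^\gamma\,d\omega .
$$

For dense architectures, $\omega$ is a multiple of volume.

Appendix A derives this from the theorem of Birman and Solomyak. For any architecture we now define

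$$d\tilde P=p^\gamma d\omega/Z_p,\qquad d\tilde Q=q^\gamma d\omega/Z_q,\qquad \rho=d\tilde Q/d\tilde P,$$

and define $\Delta$ by (1). Expectations of functions of $\rho$ are taken under $\tilde P$.

From here on, $\lambda\to0$ along a sequence, $\ell=\lambda^{-\gamma}$ and $S_f=\Sigma_f/\lambda$. Lemma 4.1 implies that $S_f$ has $O(\ell s^{-\gamma})$ eigenvalues above $s$, uniformly in $s>0$. Since $0<\gamma<1$, this controls the contribution of very small and very large eigenvalues. Hence

$$
\ell^{-1}\operatorname{tr}F(S_f)\to Z_f\int F\,d\nu\tag{2}
$$

for every $F$ with finitely many discontinuities and $|F(s)|=O(\ln(1+s))$.

Call a sequence of operators $X$

- *tight* if, for each $\epsilon>0$, there is $L$ such that eventually at most $\epsilon\ell$ singular values exceed $L$;
- *negligible* if, for each $\epsilon>0$, only $o(\ell)$ singular values exceed $\epsilon$;
- *dominated* if $s_j(X)=O(\min\{1,(\ell/j)^{1/\gamma}\})$, uniformly in $j$.

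Write $X\equiv Y$ if $X-Y$ is negligible. Each $S_f$ is tight and satisfies $s_j(S_f)=O((\ell/j)^{1/\gamma})$.

**Lemma 4.2 (Calculus).**

1. Negligible sequences form a two-sided ideal in the algebra of tight sequences. If $\|X\|_F^2=o(\ell)$, then $X\equiv0$.
2. If $X\equiv Y$ and both are dominated, then $\|X-Y\|_1=o(\ell)$.
3. If $X\equiv Y$ are positive semidefinite and $F$ is continuous on $[0,\infty]$, then $F(X)\equiv F(Y)$.
4. If $0\preceq X\equiv S_f$ and $\theta>0$, then $X$ has $(\theta^{-\gamma}Z_f+o(1))\ell$ eigenvalues above $\theta$, and $\mathbf 1[X>\theta]\equiv\mathbf 1[S_f>\theta]$.

*Proof.* For part 1, split each operator into a part of small rank and a part of bounded or small norm. The last claim is Markov's inequality.

For part 2, the inequality $s_{2j-1}(X-Y)\le s_j(X)+s_j(Y)$ shows that $t\mapsto s_{\lceil t\ell\rceil}(X-Y)$ has an integrable majorant. It also tends to zero for each $t>0$.

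For part 3, the resolvent identity gives $(I+X)^{-1}\equiv(I+Y)^{-1}$. Now approximate $F$ uniformly by polynomials in $1/(1+s)$.

For part 4, Weyl's eigenvalue inequality gives the count. Replace the indicator by a continuous function that differs from it only on $[\theta,\theta+\epsilon]$. This changes each side by an operator of rank $O(\epsilon\ell)+o(\ell)$, so part 3 finishes the proof. ∎

### 4.2 Public and Private Second Moments Asymptotically Commute

Lemma 4.1 concerns eigenvalues only. Because it holds for every weight $f$, it also determines the relative position of the eigenvectors.

**Theorem 4.3 (Joint Spectrum).** Let $F,G$ be bounded, with finitely many discontinuities and $|F(s)|+|G(s)|=O(s)$. Then

$$
\ell^{-1}\operatorname{tr}\big(F(S_p)G(S_q)\big)\to\iint F(p(x)s)\,G(q(x)s)\,\nu(ds)\,\omega(dx).\tag{3}
$$

Moreover, for every $\theta>0$, the commutator of $S_p$ with $\mathbf 1[S_q>\theta]$ is negligible.

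*Proof.* Put $\varphi(s)=s/(1+s)$ and $W_f=\varphi(S_f)$. Each $W_f$ is dominated, and $0\preceq W_f\prec I$.

*Disjoint supports.* Suppose $fh=0$. We have

$$I+S_{f+h}=(I+S_f)(I-W_fW_h)(I+S_h).$$

The eigenvalues of $W_fW_h$ lie in $[0,1)$. Taking Fredholm determinants therefore gives

$$
\|W_fW_h\|_F^2\le\operatorname{tr}(W_fW_h)\le\ln\det(I+S_f)+\ln\det(I+S_h)-\ln\det(I+S_{f+h}).
$$

Since $Z_{f+h}=Z_f+Z_h$, the right side is $o(\ell)$ by (2). Thus $W_fW_h\equiv0$, and also $S_fW_h=(I+S_f)W_fW_h\equiv0$. It follows that

$$W_f+W_h-W_{f+h}=(I+S_{f+h})^{-1}(S_fW_h+S_hW_f)\equiv0 .$$

*Step functions.* Suppose $p=\sum_jp_j\mathbf 1_{E_j}$ and $q=\sum_jq_j\mathbf 1_{E_j}$, for a finite partition into sets with null boundaries. Write $S_j$ for the operator of $\mathbf 1_{E_j}$. For integers $a,b\ge1$, the previous step gives

$$W_p^aW_q^b\equiv\sum_j\varphi(p_jS_j)^a\varphi(q_jS_j)^b\equiv W_q^bW_p^a .$$

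By Lemma 4.2, both differences have trace norm $o(\ell)$. Each summand is a function of the single operator $S_j$. Hence (2) proves (3) for $F=\varphi^a$ and $G=\varphi^b$.

*Continuous densities.* Approximate $p$ uniformly from below by step functions $p'$. Since $\varphi$ is operator monotone,

$$\ell^{-1}\|W_p-W_{p'}\|_1=\ell^{-1}\operatorname{tr}(W_p-W_{p'})\to(Z_p-Z_{p'})\int\varphi\,d\nu,$$

which can be made arbitrarily small. Do the same for $q$. This proves (3) for polynomials in $\varphi$ without constant term. It also gives $\|[W_p,W_q]\|_1=o(\ell)$.

*General functions.* These polynomials are dense in $L^2(\nu)$, because $\varphi$ carries $\varphi^2\nu$ to a finite measure on $[0,1]$. For such a polynomial $F'$, equation (2) gives

$$\ell^{-1}\|F(S_p)-F'(S_p)\|_F^2\to Z_p\|F-F'\|_{L^2(\nu)}^2 .$$

The same holds for $G$. Applying Cauchy–Schwarz to both sides of (3) proves it in general.

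Finally, approximating $\Pi=\mathbf 1[S_q>\theta]$ in this way shows that $\|[W_p,\Pi]\|_F^2=o(\ell)$. Therefore $[S_p,\Pi]=(I+S_p)[W_p,\Pi](I+S_p)\equiv0$. ∎

### 4.3 GSD Converges to a Total Variation Distance

**Lemma 4.4 (Sampling).** Let $\hat S_p=\hat\Sigma_p/\lambda$ be formed from $m$ samples. On events of probability tending to one, the following hold.

1. If $m/\ell\to\infty$, then $\hat S_p\equiv S_p$.
2. If $m/(\ell\ln\ell)\to\infty$, then $\pm(\hat S_p-S_p)\preceq o(1)(I+S_p)$.

*Proof.* Let $\bar g$ be the $P$-average of $g$ over the ball $B$ of radius $r$ around $x$. Jensen's inequality gives $\bar g\otimes\bar g\preceq\Sigma_p/P(B)$. Expansion (8) in Appendix A gives $\|g(x)-\bar g\|^2=O(r)$. Taking $r=\lambda^{1/(D+1)}$, we obtain, uniformly in $x$,

$$\|(\Sigma_p+\lambda)^{-1/2}g(x)\|^2=O(r^{-D}+r/\lambda)=O(\ell).$$

Write $\hat S_p-S_p=(I+S_p)^{1/2}Y(I+S_p)^{1/2}$. Then $Y$ is a centered average of $m$ independent rank-one operators of norm $O(\ell)$ and mean $W_p$. Thus $\mathbb E\|Y\|_F^2=O(\ell^2/m)$, which proves part 1.

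The second moment of a summand is at most $O(\ell)W_p$, and $\operatorname{tr}W_p=O(\ell)$. The operator Bernstein inequality with effective rank [Min17] gives $\Pr[\|Y\|>\epsilon]\le O(\ell)e^{-\Omega(m\epsilon^2/\ell)}$ for $\epsilon\le1$. This proves part 2. ∎

The error terms on these events can be taken to be deterministic. An argument valid for every sequence of outcomes in them therefore proves convergence in probability.

**Theorem 4.5 (Limit of GSD).** Compute GSD from $m$ private and $m$ public examples. If $k\to\infty$ and $m/k\to\infty$, then

$$\mathrm{GSD}^2/k\to\mathrm{TV}(\tilde P,\tilde Q)\quad\text{in probability}.$$

*Proof.* Choose $\lambda$ and $\theta$ so that $k=Z_p\ell$ and $\theta^{-\gamma}Z_q=Z_p$. The ranges of $\Pi_P$ and $\mathbf 1[\hat S_p>1]$ are nested. By Lemmas 4.2 and 4.4, their dimensions differ by $o(k)$, and $\Pi_P\equiv\mathbf 1[S_p>1]$. Likewise $\Pi_Q\equiv\mathbf 1[S_q>\theta]$.

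These projectors and their products are dominated. So (3) gives

$$
\frac{\operatorname{tr}(\Pi_P\Pi_Q)}{k}\to\frac1{Z_p}\int\min\{p,q/\theta\}^\gamma d\omega=\mathbb E\min\{1,\rho\}=1-\mathrm{TV}(\tilde P,\tilde Q).\qquad∎
$$

For a dense architecture, depth, residual connections and initialization variances only multiply $\omega$ by a constant. That constant cancels from the limit.

## 5 The Price of a Public Dataset

### 5.1 The Excess Risk Has an Exact Limit

Let the private labels be $y_i=f^*(x_i)+\mathcal N(0,\sigma_0^2)$, with independent noise. The target $f^*=\langle\xi,g(\cdot)\rangle$ is a centered Gaussian function, independent of the inputs. We assume that $\xi$ has covariance $C_*=c_*I+(\text{a compact operator})$, with $c_*>0$.

One task satisfies this assumption for *every* dense architecture: the Gaussian field with covariance $e^{-\|x-y\|}$ (Appendix A). We can therefore vary the network while keeping the task fixed. The excess risk is

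$$\mathcal R=\mathbb E_{x\sim P}\big(\langle\bar w,g(x)\rangle-f^*(x)\big)^2 .$$

Abbreviate $S=S_p$ and $\hat S=\hat S_p$. Let $\Pi$ be the empirical public projector and put $A=\Pi\hat S\Pi$. Functions of $A$ act on the range of $\Pi$ and vanish on its complement.

**Lemma 5.1 (Public Projector).** Suppose $k/\ell\to\kappa Z_p$ with $0<\kappa<\infty$, and both sample sizes grow faster than $\ell\ln\ell$. The following hold on the events of Lemma 4.4.

1. The norms of $S^{1/2}\Pi^\perp$ and $\hat S^{1/2}\Pi^\perp$ are $O(1)$, and $A\succeq\Omega(1)\Pi$.
2. $[S,\Pi]\equiv0$, and $F(A)\equiv F(S)\Pi$ for every $F$ continuous on $[0,\infty]$.
3. If also $|F(s)|=O(s)$, then

$$
\frac{\operatorname{tr}(F(S)\Pi)}{Z_p\ell}\to\mathbb E\int_0^{\kappa\rho}F(t^{-1/\gamma})\,dt,\qquad
\frac{\operatorname{tr}(\Pi^\perp S\Pi^\perp)}{Z_p\ell}\to D\,\mathbb E(\kappa\rho)^{-1/D}.
$$

*Proof.* Define $\theta$ by $\theta^{-\gamma}Z_q=\kappa Z_p$. By Lemma 4.2, the $k$-th and $(k+1)$-th eigenvalues of $\hat S_q$ tend to $\theta$, and $\Pi\equiv\mathbf 1[S_q>\theta]$. For some constant $L$ we have $S_q/L\preceq S_p\preceq LS_q$. Applying Lemma 4.4(2) to both samples now proves part 1.

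Theorem 4.3 gives $[S,\Pi]\equiv0$. Hence $S\equiv\Pi\hat S\Pi+\Pi^\perp\hat S\Pi^\perp$. Applying $F$ and multiplying by $\Pi$ proves part 2.

The first limit in part 3 follows from (3) by substituting $t=(ps)^{-\gamma}$, under which $qs>\theta$ becomes $t<\kappa\rho$.

For the second limit, take $F(s)=\min\{s,L'\}$ with $L'$ a large constant. By part 1 and the argument for part 2, $\Pi^\perp S\Pi^\perp=F(\Pi^\perp S\Pi^\perp)\equiv F(S)\Pi^\perp$. Both sides are dominated. Subtracting the first limit from (2) leaves $\mathbb E\int_{\kappa\rho}^\infty t^{-1/\gamma}dt$. ∎

For a training horizon $\tau>0$, define

$$
r_\tau(a)=\frac{(1-e^{-\tau a})^2}{\tau^2a}+\frac1{\tau a}\int_0^\tau(1-e^{-ta})^2dt,\qquad
H_\tau(z)=Dz^{-1/D}+\int_0^zr_\tau(t^{-1/\gamma})\,dt .
$$

**Theorem 5.2 (Excess Risk).** Run Algorithm 1 with fixed $\mu$, fixed step size $0<\eta\le1/\max_xK(x,x)$ and clip norm $c=\ln n$. Put $\lambda=\sigma/\sqrt{c_*}$. Let $n\to\infty$ with

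$$\eta T\lambda\to\tau\in(0,\infty),\qquad k\lambda^\gamma/Z_p\to\kappa\in(0,\infty),\qquad m/(k\ln k)\to\infty .$$

Then

$$
\frac{\mathcal R}{c_*Z_p\,\lambda^{1/(D+1)}}\to\mathbb E\,H_\tau(\kappa\rho)\quad\text{in probability}.\tag{4}
$$

Without projection, the same holds with limit $H_\tau(\infty)$.

*Proof.* Since $n\lambda\to\infty$, Lemma 4.4 applies to both samples. Condition on inputs in its events. We analyze the recursion without clipping and check that clipping does not occur.

*Solving the recursion.* Let $\psi_t(a)=(1-(1-\eta\lambda a)^t)/a$, and let a bar denote the average over $t<T$. For large $n$ and all $a$ in the spectrum of $A$,

$$0\le\psi_t(a)\le\min\{2\tau,1/a\},\qquad 0\le1-a\bar\psi(a)\le\min\{1,2/(\tau a)\}.\tag{5}$$

Put $E_t=I-\psi_t(A)\hat S$ and $e=\frac1n\sum_i(y_i-f^*(x_i))g(x_i)$. Induction on $t$ gives

$$w_t-\xi=-E_t\xi+\lambda^{-1}\psi_t(A)e-\eta\sum_{j<t}(I-\eta\lambda A)^{t-1-j}\Pi z_j .$$

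The three terms are independent centered Gaussians. Averaging over $t$ shows that $\bar w-\xi$ has covariance

$$V=\bar EC_*\bar E^*+\frac{\sigma_0^2}{n\lambda}A\bar\psi(A)^2+c_*\,\overline{\psi^2}(A).$$

*Norm bounds.* Decompose

$$E_t=(\Pi-A\psi_t(A))+\Pi^\perp-\big(\psi_t(A)\hat S^{1/2}\big)\big(\hat S^{1/2}\Pi^\perp\big).$$

By (5), $\|\psi_t(A)\hat S^{1/2}\|^2\le2\tau$ and $\|\hat S^{1/2}\bar\psi(A)\hat S^{1/2}\|\le1$. Also $\sqrt a\,(1-a\bar\psi(a))$ is bounded. Lemma 5.1(1) therefore gives $\max_t\|E_t\|=O(1)$ and $\|\hat S^{1/2}\bar E\|=O(1)$.

Let $X=S^{1/2}VS^{1/2}$. Since $S\preceq2(I+\hat S)$, these bounds and (5) show that $\|V\|$ and $\|X\|$ are $O(1)$. As $s_j(X)\le\|V\|s_j(S)$, the sequence $X$ is dominated.

*Clipping.* The three terms of $w_t-\xi$ have covariances of norm $O(1)$, $O(1/(n\lambda))$ and at most $(\eta T\sigma)^2=O(1)$. So every residual $\langle w_t,g(x_i)\rangle-y_i$ is a centered Gaussian of variance $O(1)$. There are $nT=O(n^2)$ residuals. With probability tending to one, all are $O(\sqrt{\ln n})$, and the clipped and unclipped recursions coincide.

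*The limit.* We have $C_*\equiv c_*I$ and $\hat S\equiv S$, and the middle term of $V$ tends to zero in norm. Uniformly on the spectrum of $A$,

$$\bar\psi(a)\to\frac1\tau\int_0^\tau\frac{1-e^{-ta}}{a}\,dt,\qquad \overline{\psi^2}(a)\to\frac1\tau\int_0^\tau\frac{(1-e^{-ta})^2}{a^2}\,dt .$$

For bounded $a$ this is convergence of Riemann sums, and (5) handles large $a$. By Lemma 5.1(2), $\bar E\equiv\Pi^\perp+b(S)\Pi$, where $b(a)=(1-e^{-\tau a})/(\tau a)$. Consequently

$$X\equiv c_*\big(\Pi^\perp S\Pi^\perp+r_\tau(S)\Pi\big).$$

Both sides are dominated, so Lemma 5.1(3) gives $\operatorname{tr}X/(c_*Z_p\ell)\to\mathbb EH_\tau(\kappa\rho)$.

The unclipped risk is a Gaussian quadratic form with mean $\lambda\operatorname{tr}X$ and variance $2\lambda^2\operatorname{tr}X^2=O(\lambda^2\ell)$. Chebyshev's inequality and $\lambda\ell=\lambda^{1/(D+1)}$ prove (4). When $\Pi=I$, the terms with $\Pi^\perp$ vanish and (2) evaluates the trace. ∎

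For dense architectures the right side of (4) does not involve the network. Thus the ranking of public datasets by limiting test error is the same for all of them. This holds at every $(\kappa,\tau)$, and also after tuning both.

### 5.2 Mismatch Multiplies the Private Sample Size

As $\tau\to\infty$, training runs to convergence and projection is the only regularizer. The best choice of $k$ then gives a closed form.

**Theorem 5.3 (Price).** Let $h_D=2D(D+1)/(2D+1)$. Then

$$
\lim_{\tau\to\infty}\inf_\kappa\mathbb EH_\tau(\kappa\rho)=h_D\,e^{\Delta(P,Q)/(D+1)},\qquad
\min_\tau H_\tau(\infty)=h_D\,e^{\Delta_0/(D+1)},
$$

where $\Delta_0$ depends only on $D$ and equals $\frac12\ln D+O(1)$, with an absolute constant.

*Proof.* We have $r_\tau(a)\to1/a$ and $r_\tau(a)\le(1+\tau^{-2})/a$. Hence, locally uniformly in $z$,

$$H_\tau(z)\to H_\infty(z)=Dz^{-1/D}+\frac{D}{2D+1}z^{2+1/D}.$$

The first term of $H_\tau$ diverges at zero. The second is increasing, and its limit diverges at infinity. So for large $\tau$ the infimum over $\kappa$ lies in a fixed compact interval and commutes with the limit. The weighted AM–GM inequality, with its equality case, gives

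$$
\min_\kappa\mathbb EH_\infty(\kappa\rho)=h_D\big(\mathbb E\rho^{-1/D}\big)^{\frac{2D+1}{2D+2}}\big(\mathbb E\rho^{2+1/D}\big)^{\frac1{2D+2}}.
$$

This is the first claim, because (1) can be written as

$$\Delta=(D+\tfrac12)\ln\mathbb E\rho^{-1/D}+\tfrac12\ln\mathbb E\rho^{2+1/D}.\tag{6}$$

For the second claim, let $J=\int_0^\infty(1-e^{-z})^2z^{-2-\gamma}dz$. Rescaling the integration variable gives

$$H_\tau(\infty)=\int r_\tau\,d\nu=\gamma J\Big(\tau^{\gamma-1}+\frac{\tau^{1+\gamma}}{2+\gamma}\Big).$$

The minimum is at $\tau_*^2=(3D+2)/((D+1)(2D+1))$. Substitution yields

$$e^{\Delta_0}=\frac1{\tau_*}\Big(\frac{J}{D+1}\Big)^{D+1}.$$

Finally $J=\int_0^1z^{-\gamma}dz+O(1)=D+1+O(1)$. ∎

The converged risk is therefore proportional to $(\sigma e^{\Delta})^{1/(D+1)}$, where $\sigma=2\ln n/(n\mu)$. **Using $Q$ in place of in-distribution public data costs a factor $e^{\Delta(P,Q)}$ in private examples**, or equivalently in the privacy parameter $\mu$.

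The first term of (1) pays for private regions that the public data cover poorly. The second pays for noise admitted in regions that the public data overrepresent. Converged projected training beats optimally stopped DP-GD exactly when $\Delta<\Delta_0$.

### 5.3 GSD Bounds the Price from Below

**Corollary 5.4 (GSD and Price).** Let $\mathsf t=\mathrm{TV}(\tilde P,\tilde Q)$ be the limit of $\mathrm{GSD}^2/k$.

1. Always, $\Delta\ge3\mathsf t^2$.
2. If $1/L\le\rho\le L$, then $\Delta\le3L^2\mathsf t$.
3. For every $P$ and $\epsilon>0$, some $Q$ has $\mathsf t\le\epsilon$ and $\Delta\ge1/\epsilon$.

*Proof.* Rényi divergences of order above one dominate Kullback–Leibler divergence, so Pinsker's inequality gives part 1.

For part 2, use $\ln u\le u-1$ in (6), together with

$$\rho^{-1/D}-1\le\tfrac LD(1-\rho)_+,\qquad\rho^{2+1/D}-1\le3L^2(\rho-1)_+.$$

Both positive parts have expectation $\mathsf t$.

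For part 3, choose a ball of $\tilde P$-mass at most $\epsilon$. Lower $p$ continuously inside it and renormalize. Then $\rho\ge1$ outside the ball, so $\mathsf t\le\epsilon$. Making $q$ small enough on a fixed smaller ball makes $\mathbb E\rho^{-1/D}$ arbitrarily large. ∎

Thus GSD tracks utility among datasets that cover the private distribution. It can prefer an arbitrarily expensive dataset that nearly omits a small subpopulation.

## 6 Transfer across Architectures

### 6.1 Proportional Measures Give the Same Ranking

For architectures $\mathsf A$ and $\mathsf B$, let $\chi$ be the maximum of $d\omega_{\mathsf B}/d\omega_{\mathsf A}$ divided by its minimum. Lemma 4.1 shows that $\chi$ is finite, and that $\chi=1$ when both are dense.

**Theorem 6.1 (Transferability).** For all $P$ and $Q$,

$$\mathsf t_{\mathsf A}/\chi\le\mathsf t_{\mathsf B}\le\chi\,\mathsf t_{\mathsf A},\qquad\Delta_{\mathsf A}/\chi\le\Delta_{\mathsf B}\le\chi\,\Delta_{\mathsf A}.$$

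The limiting GSD rankings of $\mathsf A$ and $\mathsf B$ agree for all private and public distributions if and only if $\chi=1$.

*Proof.* Both quantities are minima over a rescaling of $\rho$:

$$
\mathsf t=\min_\kappa\max\{\mathbb E(1-\kappa\rho)_+,\ \mathbb E(\kappa\rho-1)_+\},\qquad
e^{\Delta/(D+1)}-1=\min_\kappa\mathbb E\Big[\frac{H_\infty(\kappa\rho)}{h_D}-1\Big].\tag{7}
$$

The first identity holds because its two terms are monotone in opposite directions and both equal $\mathsf t$ at $\kappa=1$. All integrands in (7) are nonnegative, since $\min H_\infty=h_D$.

Changing the architecture multiplies $\rho$ by a constant, which $\kappa$ absorbs. Also $d\tilde P_{\mathsf B}/d\tilde P_{\mathsf A}\le\chi$. So each expression in (7) grows by a factor of at most $\chi$. The inequality $1+\chi(e^u-1)\le e^{\chi u}$ and symmetry give the stated bounds.

Now suppose $\chi>1$ and fix $P$. The continuous function $w=d\tilde P_{\mathsf B}/d\tilde P_{\mathsf A}$ has values $w(x_1)>w(x_2)$. Let $b_i$ be a continuous bump with values in $[0,1]$, supported in a small ball around $x_i$. Define $q_i^\gamma\propto p^\gamma(1+u_ib_i)$ with $0<u_i\le1$. Under either architecture, as the ball shrinks,

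$$\mathsf t(P,Q_i)=\frac{u_i\,\mathbb E(b_i-\mathbb Eb_i)_+}{1+u_i\mathbb Eb_i}=(1+o(1))\,u_i\,\mathbb Eb_i,$$

uniformly in $u_i$. Hence $\mathsf t_{\mathsf B}(P,Q_i)/\mathsf t_{\mathsf A}(P,Q_i)\to w(x_i)$. Choose $u_1,u_2$ so that $\mathsf A$ prefers $Q_1$ by a factor close enough to one. Then $\mathsf B$ prefers $Q_2$. ∎

In particular, a convolutional probe ranks two candidates as the target network does whenever their limiting scores differ by a factor above $\chi^2$.

### 6.2 At Fixed $k$, the Ranking Can Reverse

A dense kernel is a power series $K(t)$ in $t=\langle x,y\rangle$ with nonnegative coefficients.

**Proposition 6.2 (Reversal).** Take two dense architectures whose kernels are not affinely related, and let $k\ge5$. There are finite datasets $P,Q_1,Q_2$ in $\mathbb R^{3k}$ such that $\mathrm{GSD}^2(P,Q_1)\le2$ and $\mathrm{GSD}^2(P,Q_2)\ge k-2$ under one architecture. Under the other, the same holds with $Q_1$ and $Q_2$ exchanged.

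*Proof.* By analyticity, there is $t\in(0,1)$ at which $\varrho=(K(t)-K(0))/(K(1)-K(0))$ takes different positive values for the two kernels. Choose unit vectors $e_i,f_i,f_i'$ for $i\le k$, with $\langle f_i,f_i'\rangle=t$ and all other pairs orthogonal.

Let $Q_1$ be uniform on the $e_i$, and $Q_2$ uniform on the $f_i,f_i'$. Let $P$ give relative weight $u$ to each $e_i$ and weight one to the other points. Choose $u$ rational and strictly between the two values of $1+\varrho$. Define

$$
V_1=\Big\{\sum_ic_ig(e_i):\sum_ic_i=0\Big\},\qquad V_2=\Big\{\sum_ic_i(g(f_i)+g(f_i')):\sum_ic_i=0\Big\}.
$$

Up to a common factor, the private second moment has eigenvalue $u$ on $V_1$ and $1+\varrho$ on $V_2$. It has eigenvalue $1-\varrho$ on the span of the $g(f_i)-g(f_i')$, and at most two further nonzero eigenvalues.

Its top-$k$ subspace thus contains at least $k-2$ dimensions of $V_1$ under one architecture, and of $V_2$ under the other. Under both, the top-$k$ subspace of $Q_j$ contains $V_j$ and is orthogonal to $V_{3-j}$. ∎

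## 7 Private Dataset Selection

Equation (6) suggests replacing GSD with two traces. Fix a probe network with $\|g(x)\|^2\le G$, and candidates $Q_1,\dots,Q_N$.

> **Algorithm 2 (Private Price).** Take $m$ private inputs and $m$ inputs from each candidate. For each $j$:
>
> 1. Compute the public top-$k$ projector $\Pi_j$. Let $\beta_j$ be the $k$-th public eigenvalue divided by $\sqrt k$.
> 2. Set $a_j=\operatorname{tr}(\hat\Sigma_p\Pi_j^\perp)+\mathrm{Lap}\big(2NG/(m\varepsilon)\big)$.
> 3. Set $b_j=\operatorname{tr}(\Pi_j\hat\Sigma_p\Pi_j+\beta_j)^{-1}+\mathrm{Lap}\big(2N/(\beta_j\varepsilon)\big)$, with the inverse taken on the range of $\Pi_j$.
> 4. Set $\mathrm{score}_j=(D+\frac12)\ln a_j+\frac12\ln b_j$, or $+\infty$ if this is undefined.
>
> Output a candidate with the smallest score.

**Theorem 7.1 (Privacy and Utility).** Algorithm 2 is $\varepsilon$-DP. Fix $\varepsilon$ and the candidates, and let $k\to\infty$ with $m/(k\ln k)\to\infty$. Then, in probability,

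$$\mathrm{score}_i-\mathrm{score}_j\to\Delta(P,Q_i)-\Delta(P,Q_j),$$

where $\Delta$ is the price for the probe. If the probe is dense, then with probability tending to one the output minimizes the price for every dense architecture.

*Proof.* The trace in step 2 is an average of $m$ terms in $[0,G]$, so its sensitivity is $G/m$. By eigenvalue interlacing, adding a positive rank-one term lowers the trace in step 3 by an amount in $[0,1/\beta_j]$. Its sensitivity is therefore at most $1/\beta_j$. Composing the $2N$ Laplace mechanisms proves privacy.

For utility, choose $\lambda$ with $k=Z_p\ell$ and apply Lemma 5.1 with $\kappa=1$. Given $\Pi_j$, the mean of the trace in step 2 is

$$(1+o(1))\,\lambda kD\,\mathbb E\rho_j^{-1/D}=\Theta(k^{-1/D}).$$

Its variance is at most $G/m$ times its mean. Since $mk^{-1/D}\to\infty$, both the sampling error and the Laplace noise are of lower order.

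For step 3, Lemma 5.1 gives $A\succeq c_0\Pi_j$ for a small constant $c_0$, and $\beta_j=\Theta(\lambda/\sqrt k)$. Apply the lemma with $F(s)=\min\{1/s,\ s/c_0^2\}$. Both $F(A)$ and $F(S)\Pi_j$ are dominated, so the trace equals

$$(1+o(1))\,\frac k\lambda\cdot\frac{D}{2D+1}\,\mathbb E\rho_j^{2+1/D}.$$

The noise has scale $O(\sqrt k/\lambda)$, again of lower order. The factors in front of the two expectations do not depend on $j$, so (6) completes the proof. ∎

The probe's $k$ need not match the one used in training, and no bound involves the number of parameters. The dimension $D$ can be found from public data alone, since the ratio of the $k$-th to the $2k$-th eigenvalue tends to $2^{1+1/D}$.

## 8 Limitations and Discussions

Our limits take the width to infinity first and keep $D$ fixed. We prove no convergence rate, and the required $k$ may grow exponentially with $D$. The theorems therefore do not certify the experiments of [GKW23], which use $k=16$. Proposition 6.2 shows that no distribution-free transfer theorem exists at fixed $k$.

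The GSD results concern initialization and make no assumption about training. The risk results concern the linearized network and a Gaussian target of uniform roughness, in a regime where privacy noise dominates label noise. They describe Algorithm 1 exactly, and are not lower bounds for all private learners. Pooling, attention, feature learning and second-phase pre-training are not covered. Apart from the Gaussian target, the proofs use only Lemma 4.1 and the bound $\|g(x)-g(y)\|^2=O(\|x-y\|)$. They extend to any gradient map with these two properties.

## 9 Conclusion

In wide ReLU networks, public and private gradient second moments asymptotically commute, and their joint spectrum is determined by the input densities and one architectural measure. GSD then becomes a total variation distance, while the cost of a public dataset becomes a sum of two Rényi divergences. Both transfer exactly among fully connected and residual networks, and the cost can be estimated privately before training.

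## A Missing Proofs

Call a function on $M\times M$ *polar-smooth* if it is smooth off the diagonal and, in each chart, its value at $(x,x+re)$ is smooth in $x$, $r\ge0$ and the unit vector $e$. We use the following classical result.

**Theorem A.1 ([BS70, BS77]; for the kernel calculus see [Tay11, Ch. 7]).** Let $K$ be a continuous, positive semidefinite, polar-smooth kernel with

$$K(x,x+z)=K(x,x)+(\text{linear in }z)-\Phi_x(z)+O(|z|^2),\tag{8}$$

where $\Phi_x$ is even and homogeneous of degree one. Its integral operator $\mathcal T$ on $L^2(M)$ is a classical pseudodifferential operator of order $-(D+1)$. The principal symbol $a(x,\zeta)$ is the Fourier transform of $-\Phi_x$ on the tangent space, for $\zeta\ne0$. For smooth real $h$, the number of eigenvalues of $h\mathcal Th$ above $\lambda$ is

$$\lambda^{-\gamma}\Big(\int|h|^{2\gamma}d\omega+o(1)\Big),\qquad \omega(dx)=(2\pi)^{-D}\operatorname{vol}\{\zeta:a(x,\zeta)>1\}\,dx .$$

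**Proof of Lemma 4.1.** The identity $z_+=(z+|z|)/2$ shows that $C_v-\Lambda_v/2$ is positive semidefinite at each hidden node. Let $x_v$ be the restriction of $x$ to the receptive field of $v$. By induction, $\Lambda_v-c(1+\langle x_v,y_v\rangle)$ is positive semidefinite for some $c>0$. Hence

$$
N_v(x)^2\sin^2\angle_v\ge c\min_t\big((1-t)^2+\|x_v-ty_v\|^2\big)\ge\tfrac c2\|x_v-y_v\|^2=\Omega(\|x-y\|^2).\tag{9}
$$

The last step uses the embedding assumption.

For a kernel $C$, write $\delta_C=C(x,x)+C(y,y)-2C(x,y)$. We claim that $\delta_{C_u}$ is polar-smooth at every source and hidden node, and equals a quadratic form in $z=re$ plus $O(r^3)$. This is clear at the sources. If it holds at the parents of $v$, it holds for $\delta_{\Lambda_v}$. The function $N_v$ is smooth and positive, and

$$\delta_{\Lambda_v}=(N_v(x)-N_v(y))^2+4N_v(x)N_v(y)\sin^2(\angle_v/2).$$

So $\sin^2(\angle_v/2)$ is $r^2$ times a smooth function. By (9), that function is positive and $0<\angle_v<\pi$ off the diagonal. Therefore $\angle_v$ is polar-smooth and equals $\|z\|_{v,x}+O(r^2)$, for a norm $\|\cdot\|_{v,x}$ given by an inner product. Finally $C_v-\Lambda_v$ is polar-smooth and $O(\angle_v^3)$, which completes the induction.

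The recursion for $\Theta$ now shows that $K$ is polar-smooth. Its only nonlinear first-order terms come from the factors $1-\angle_v/\pi$. Thus (8) holds with

$$\Phi_x(z)=\sum_{\text{hidden }v}c_v(x)\|z\|_{v,x},$$

for smooth positive functions $c_v$. Away from zero, the Fourier transform of $-|z|$ is a positive multiple of $|\zeta|^{-D-1}$. So the symbol is positive, and $\omega$ has a continuous positive density. For a dense architecture, $K$ depends only on $\|x-y\|$. Then $\Phi_x$ is a fixed multiple of the Riemannian norm, and the density of $\omega$ is constant.

The operators $\Sigma_{h^2}$ and $h\mathcal Th$ have the same nonzero eigenvalues, so the lemma holds for $f=h^2$. A bounded, almost everywhere continuous $f\ge0$ can be squeezed between two such squares whose values of $Z$ are arbitrarily close. Monotonicity of $f\mapsto\Sigma_f$ finishes the proof. ∎

**A common task for all dense architectures.** Let $\mathcal T_0$ be the integral operator of $e^{-\|x-y\|}$, and $\mathcal T$ that of a dense architecture. By Theorem A.1 their principal symbols are proportional. So $\mathcal T_0-c_*\mathcal T$ has order $-(D+2)$ for some $c_*>0$.

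At a first hidden node, $1-\angle_v/\pi=\frac12+\frac1\pi\arcsin(\beta+(1-\beta)\langle x,y\rangle)$ with $0<\beta<1$. Every Taylor coefficient of this function is positive, and the recursion passes this property to $K$. A function annihilated by $\mathcal T$ is therefore orthogonal to all polynomials, so $\mathcal T$ is injective.

Since $\mathcal T$ is also positive and elliptic, $\mathcal T^{-1/2}$ is a pseudodifferential operator of order $(D+1)/2$ [See67]. Identify $\mathcal H$ with $L^2(M)$ so that $w$ represents the function $\mathcal T^{1/2}w$. The field with covariance $e^{-\|x-y\|}$ then has $C_*=\mathcal T^{-1/2}\mathcal T_0\mathcal T^{-1/2}$. This differs from $c_*I$ by an operator of order $-1$, which is compact. ∎
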